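# A counterexample and a short proof of the corrected convergence theorem for an anchored extragradient scheme in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the scheme of Enyi and Iyiola for a common solution of finitely many equilibrium problems, a variational inequality and a fixed point problem for a strict pseudo-contraction. Their strong convergence theorem is false as stated, even on the real line. Keeping their scheme and hypotheses, with nonnegative anchor weights $\alpha_n$ and step sizes $\lambda_n$, we find the additional parameter condition that is necessary and sufficient for convergence in every problem with a strongly monotone Lipschitz operator. It holds, for example, if $\alpha_n/\lambda_n\to0$. The proof reduces to one scalar recursion and uses no weak convergence. A separate argument shows that the additional condition $\alpha_n/\lambda_n^2\to0$ suffices when the Lipschitz operator is only monotone.

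**Keywords:** Fixed point; Strict pseudo-contraction; Equilibrium problem; Variational inequality; Extragradient method; Counterexample.

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the solution sets of the equilibrium problem and of the variational inequality are
$$EP(F)=\{p\in C: F(p,z)\ge0\ \ \forall z\in C\},\qquad VI(C,A)=\{p\in C:\langle Ap,z-p\rangle\ge0\ \ \forall z\in C\}.$$
The metric projection $P_C$ satisfies
$$\langle x-P_Cx,\ z-P_Cx\rangle\le0\qquad(x\in H,\ z\in C).\tag{1}$$

**Definition 1.1** *A map $T:C\to C$ is a $\tilde k$-strict pseudo-contraction, where $0\le\tilde k<1$, if*
$$\|Tx-Tz\|^2\le\|x-z\|^2+\tilde k\|(I-T)x-(I-T)z\|^2\qquad(x,z\in C).$$
*For a fixed $\gamma\in[\tilde k,1)$ we put $S=\gamma I+(1-\gamma)T$.*

**Definition 1.2** *A map $A:C\to H$ is monotone with modulus $\mu\ge0$ if $\langle Ax-Az,x-z\rangle\ge\mu\|x-z\|^2$ for $x,z\in C$. It is strongly monotone if one can take $\mu>0$.*

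Our bifunctions satisfy the conditions of Blum and Oettli [2], for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$ there is then exactly one point $v=T_r^Fx\in C$ with
$$F(v,z)+\tfrac1r\langle z-v,v-x\rangle\ge0\qquad(z\in C);\tag{2}$$
see [2, 5]. This fact is needed only to define the scheme.

**Definition 1.3** *A problem consists of $H$ and $C$, bifunctions $F_1,\dots,F_m$ satisfying (A1)–(A4), maps $T,S$ as in Definition 1.1, a monotone $L$-Lipschitz map $A:C\to H$, and points $u,x_1\in C$, such that*
$$\Omega:=\operatorname{Fix}(T)\cap VI(C,A)\cap\bigcap_{k=1}^mEP(F_k)\ne\emptyset .$$

Following Yao, Liou and Yao [13] and others, Enyi and Iyiola [6] combined the extragradient step of Korpelevich [9] with an anchor of Halpern type [7]:
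$$\begin{cases}u_n=T^{F_m}_{r_{m,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ q_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nSq_n-\alpha_n(x_n-u).\end{cases}\tag{3}$$
Here $r_{k,n}>0$, $\lambda_n>0$ and $\alpha_n\ge0$. The last requirement is implicit in [6], where estimate (17) uses it. Theorem 3.1 of [6] asserts that, for strongly monotone $A$, all four sequences converge strongly to $P_\Omega u$ provided that

- (B1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (B2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (B3) $\lambda_n\in(0,1/L)$ and $\lambda_n\to0$;
- (B4) $\liminf_n r_{k,n}>0$ and $r_{k,n+1}-r_{k,n}\to0$ for each $k$.

**This assertion is false** (Example 3.1), so it cannot be proved at its stated strength. The missing hypothesis says that $\alpha_n$ is small compared with $\lambda_n$ on average:

- (B5) for every $\varepsilon>0$ there is $N$ such that
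$$\sum_{j=i}^{n-1}\alpha_j\le\varepsilon\Big(1+\sum_{j=i}^{n-1}\lambda_j\Big)\qquad\text{whenever } n\ge i\ge N.$$

We prove that, among parameters satisfying (B1)–(B4), the assertion holds for all strongly monotone problems exactly when (B5) holds. Thus no weaker condition on the parameters can repair it. The proof does not use (B4), and from (B3) it uses only $\sup\lambda_n<1/L$. It also needs none of the asymptotic regularity, demiclosedness and maximal monotonicity arguments of the eight-step proof in [6].

The ingredients have a history. Khanh [8] treated extragradient steps of variable size for strongly pseudomonotone operators. Colao and Foglia [4] proved convergence of an anchored gradient method with vanishing steps under $\alpha_n/\lambda_n\to0$. The preprint [15] studies vanishing resolvent parameters $r_n$ in a viscosity scheme through the ratios $\alpha_n/r_n^2$ and, for strongly monotone bifunctions among others, $\alpha_n/r_n$. We therefore claim no novelty for comparing the two scales. Our scalar argument is a variant of Xu's lemma [12], and the supplementary Theorem 3.2 follows the subsequence method of Maingé [10] and of Saejung and Yotkaew [11]. Our contribution is the counterexample and the exact criterion for (3), with its short proof.

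## 2 Preliminaries

Two known estimates are needed, and we prove both. For the first see [3, 14] and [5]. The second is Korpelevich's inequality [9] with the modulus of monotonicity retained.

**Lemma 2.1** *(i) The map $S$ is nonexpansive and $\operatorname{Fix}(S)=\operatorname{Fix}(T)$.*

*(ii) If $p\in EP(F)$ and $v=T_r^Fx$, then $\|v-p\|^2\le\|x-p\|^2-\|x-v\|^2$.*

**Proof.** (i) Put $e=(I-T)x-(I-T)z$. Definition 1.1 says that $2\langle x-z,e\rangle\ge(1-\tilde k)\|e\|^2$. Hence
$$\|Sx-Sz\|^2=\|x-z-(1-\gamma)e\|^2\le\|x-z\|^2-(1-\gamma)(\gamma-\tilde k)\|e\|^2\le\|x-z\|^2.$$
The fixed points agree because $I-S=(1-\gamma)(I-T)$.

(ii) By (A2), $F(v,p)\le-F(p,v)\le0$. So (2) gives $\langle p-v,v-x\rangle\ge0$, which is the claim. ∎

**Lemma 2.2** *Let $A$ be $L$-Lipschitz and monotone with modulus $\mu\ge0$, and let $p\in VI(C,A)$. For $x\in C$ and $\lambda>0$, put $y=P_C(x-\lambda Ax)$ and $q=P_C(x-\lambda Ay)$. Then*
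$$\|q-p\|^2\le\|x-p\|^2-(1-\lambda^2L^2)\|x-y\|^2-2\mu\lambda\|y-p\|^2 .$$

**Proof.** By (1), $\langle x-\lambda Ay-q,p-q\rangle\le0$ and $\langle x-\lambda Ax-y,q-y\rangle\le0$. Adding these gives
$$\langle x-q,p-q\rangle+\langle x-y,q-y\rangle\le\lambda\langle Ax-Ay,q-y\rangle-\lambda\langle Ay,y-p\rangle .$$
Twice the left side equals
$$\|q-p\|^2-\|x-p\|^2+\|x-y\|^2+\|q-y\|^2.$$
Since $\langle Ay,y-p\rangle\ge\langle Ay-Ap,y-p\rangle\ge\mu\|y-p\|^2$, twice the right side is at most
$$\lambda^2L^2\|x-y\|^2+\|q-y\|^2-2\mu\lambda\|y-p\|^2.\qquad∎$$

## 3 Main Results

Consider first the problem
$$H=C=\mathbb R,\qquad F_k=0,\qquad T=I,\qquad Ax=Lx,\qquad u=x_1=1.\tag{4}$$
Here $A$ is strongly monotone, $\Omega=\{0\}$, $S=I$ and $u_n=x_n$. The scheme becomes
$$x_{n+1}=x_n+\alpha_n(1-x_n)-\beta_nL\lambda_n(1-L\lambda_n)x_n.\tag{5}$$

**Example 3.1** In (4) take $L=1$, $\alpha_n=\lambda_n=\frac1{n+1}$, $\beta_n=\frac12$ and $r_{k,n}=1$. Conditions (B1)–(B4) hold. If $x_n\ge\frac23$, then (5) gives
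$$x_{n+1}\ge\big(1-\tfrac32\alpha_n\big)x_n+\alpha_n\ge\big(1-\tfrac32\alpha_n\big)\tfrac23+\alpha_n=\tfrac23 .$$
So $x_n\ge\frac23$ for every $n$, whereas $P_\Omega u=0$. This disproves Theorem 3.1 of [6], as well as its Corollaries 4.1–4.3 and Proposition 4.1.

**Remark 1** The decisive gap in [6] is in Step 7(iii). A term containing $(q_n-u_n)/\lambda_n$ is dropped in the limit, although only $q_n-u_n\to0$ has been shown. In Example 3.1, $(u_n-q_n)/\lambda_n=(1-\lambda_n)x_n\ge\frac13$.

**Theorem 3.1** *Fix $L>0$ and parameters $\alpha_n\ge0$, $\beta_n$, $\lambda_n>0$, $r_{k,n}>0$ satisfying (B1), (B2) and $\sup\lambda_n<1/L$. The following are equivalent.*

*(a) Condition (B5) holds.*

*(b) For every problem in which $A$ is strongly monotone and $L$-Lipschitz, the sequences $\{x_n\},\{u_n\},\{y_n\},\{q_n\}$ generated by (3) converge strongly to $P_\Omega u$.*

**Proof.** Steps 1 and 2 prove (a)⇒(b), and Step 3 proves the converse.

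**Step 1: A scalar recursion.** Any $p,p'\in VI(C,A)$ satisfy $\langle Ap-Ap',p-p'\rangle\le0$, so $p=p'$ by strong monotonicity. Thus $\Omega=\{p\}$ and $P_\Omega u=p$. Put $d_n=\|x_n-p\|$ and $R=\|u-p\|$. Lemma 2.1(ii) gives $\|u_n-p\|\le d_n$.

Decreasing the modulus $\mu>0$ if necessary, we may assume that $2\mu\lambda_n\le1-\lambda_n^2L^2$ for all $n$. By Lemma 2.2,
$$\|q_n-p\|^2\le\|u_n-p\|^2-2\mu\lambda_n\big(\|u_n-y_n\|^2+\|y_n-p\|^2\big)\le(1-\mu\lambda_n)\|u_n-p\|^2 .$$
Hence $\|Sq_n-p\|\le\|q_n-p\|\le(1-\mu\lambda_n/2)d_n$.

Choose $b>0$ and $N_0$ such that $\beta_n\ge b$ and $\alpha_n+\beta_n\le1$ for $n\ge N_0$. Apply the triangle inequality to
$$x_{n+1}-p=(1-\alpha_n-\beta_n)(x_n-p)+\beta_n(Sq_n-p)+\alpha_n(u-p).\tag{6}$$
With $c=b\mu/2$, this gives
$$d_{n+1}\le d_n-c\lambda_nd_n+R\alpha_n\qquad(n\ge N_0).\tag{7}$$

**Step 2: (B5) implies convergence.** Let $\delta>0$. By (B1) and (B5), we have $\sum\lambda_n=\infty$, and there is $N\ge N_0$ such that, for $n\ge i\ge N$,
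$$R\alpha_i\le\delta,\qquad R\sum_{j=i}^{n-1}\alpha_j\le\delta+\frac{c\delta}2\sum_{j=i}^{n-1}\lambda_j .$$
If $n\ge i\ge N$ and $d_j>\delta$ for all $i\le j<n$, then summing (7) gives
$$d_n\le d_i+\delta-\frac{c\delta}2\sum_{j=i}^{n-1}\lambda_j.\tag{8}$$
Since $\sum\lambda_j=\infty$, it follows that $d_l\le\delta$ for some $l\ge N$.

For $n>l$, let $i-1$ be the last index before $n$ with $d_{i-1}\le\delta$. Then $d_i\le2\delta$ by (7), and so $d_n\le3\delta$ by (8). As $\delta$ is arbitrary, $d_n\to0$.

Finally, $\|u_n-p\|\le d_n$ and $\|q_n-p\|\le d_n$, and Lemma 2.2 gives $(1-\lambda_n^2L^2)\|u_n-y_n\|^2\le d_n^2$. So all four sequences converge to $p$.

**Step 3: Convergence implies (B5).** Apply (b) to problem (4), so that $x_n\to0$. Let $0<\eta\le\frac12$. For all large $j$ we have $|x_j|\le\eta$ and $0<\beta_j<1$, and then (5) gives
$$\tfrac12\alpha_j\le\alpha_j(1-x_j)\le x_{j+1}-x_j+L\eta\lambda_j .$$
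Summing, we get $\sum_{j=i}^{n-1}\alpha_j\le4\eta+2L\eta\sum_{j=i}^{n-1}\lambda_j$ for all large $i$ and all $n\ge i$. As $\eta$ is arbitrary, (B5) holds. ∎

This settles the strongly monotone setting of [6, Theorem 3.1]. The introduction and Remark 1 of [6] also speak of operators that are only monotone, so we add a result for that case. Theorem 3.1 does not depend on it, and we do not claim that its condition is necessary. For monotone $A$, the set $\Omega$ is an intersection of closed convex sets [1, 5], so $P_\Omega u$ is defined.

**Theorem 3.2** *Let the parameters satisfy the hypotheses in the first sentence of Theorem 3.1. Suppose also that $\liminf_n r_{k,n}>0$ for each $k$ and that $\alpha_n/\lambda_n^2\to0$. Then, for every problem in which $A$ is monotone and $L$-Lipschitz, the four sequences in (3) converge strongly to $P_\Omega u$.*

**Proof.** Put $p=P_\Omega u$, $d_n=\|x_n-p\|$, $v_n^0=x_n$ and $v_n^k=T^{F_k}_{r_{k,n}}v_n^{k-1}$. Thus $u_n=v_n^m$.

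**Step 1: A descent inequality.** Lemmas 2.1 and 2.2, with $\mu=0$, give
$$\|Sq_n-p\|^2\le\|q_n-p\|^2\le d_n^2-\sum_{k=1}^m\|v_n^k-v_n^{k-1}\|^2-(1-\lambda_n^2L^2)\|u_n-y_n\|^2.\tag{9}$$
By (6), $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\|u-p\|$ for large $n$, so all the sequences are bounded. Set
$$h_n=2\langle u-p,x_{n+1}-p\rangle,\qquad E_n=\sum_{k=1}^m\|v_n^k-v_n^{k-1}\|^2+\|u_n-y_n\|^2+\|x_n-Sq_n\|^2 .$$
We apply to (6) the inequalities $\|f+g\|^2\le\|f\|^2+2\langle g,f+g\rangle$ and
$$\|sf+tg\|^2\le s\|f\|^2+t\|g\|^2-st\|f-g\|^2\qquad(s,t\ge0,\ s+t\le1).$$
Together with (9), (B1) and (B2), they yield a constant $\kappa>0$ such that, for large $n$,
$$d_{n+1}^2\le(1-\alpha_n)d_n^2+\alpha_nh_n-\kappa E_n.\tag{10}$$

**Step 2: For each $\varepsilon>0$, we have $\alpha_nh_n-\kappa E_n\le\varepsilon\alpha_n$ for large $n$.** Otherwise there is a subsequence along which $h_n>\varepsilon$ and $E_n=O(\alpha_n)=o(\lambda_n^2)$. We may assume that $x_n\rightharpoonup w$ along it. All limits in this step refer to this subsequence.

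Since $E_n\to0$ and $\|q_n-y_n\|\le\|u_n-y_n\|$, each of $v_n^k,\ y_n,\ q_n,\ Sq_n,\ x_{n+1}$ differs from $x_n$ by a term tending to $0$. In particular $w\in C$. We show that $w\in\Omega$.

(i) Nonexpansiveness gives $\|q_n-Sw\|\le\|q_n-w\|+o(1)$, while weak convergence gives
$$\|q_n-Sw\|^2=\|q_n-w\|^2+\|w-Sw\|^2+o(1).$$
Hence $Sw=w$.

(ii) Let $z\in C$. By (A2) and (2),
$$F_k(z,v_n^k)\le r_{k,n}^{-1}\langle z-v_n^k,\ v_n^k-v_n^{k-1}\rangle\to0 .$$
By (A4), $F_k(z,\cdot)$ is weakly lower semicontinuous, so $F_k(z,w)\le0$ for all $z\in C$.

We now use Minty's argument. For $z_t=tz+(1-t)w$ with $0<t\le1$,
$$0=F_k(z_t,z_t)\le tF_k(z_t,z)+(1-t)F_k(z_t,w)\le tF_k(z_t,z).$$
Dividing by $t$ and using (A3) gives $F_k(w,z)\ge0$. Thus $w\in EP(F_k)$.

(iii) Let $z\in C$. By monotonicity, (1) and the Lipschitz condition,
$$\langle Az,y_n-z\rangle\le\langle Ay_n,y_n-z\rangle\le(L+\lambda_n^{-1})\|u_n-y_n\|\,\|y_n-z\|\to0,$$
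because $\|u_n-y_n\|=o(\lambda_n)$. So $\langle Az,w-z\rangle\le0$ for all $z\in C$. Minty's argument, applied to $F(x,z)=\langle Ax,z-x\rangle$, gives $w\in VI(C,A)$.

Now (1), applied to $\Omega$, gives $h_n\to2\langle u-p,w-p\rangle\le0$. This contradicts $h_n>\varepsilon$.

**Step 3: Convergence.** By (10) and Step 2,
$$d_{n+1}^2-\varepsilon\le(1-\alpha_n)(d_n^2-\varepsilon)$$
for large $n$. Since $\sum\alpha_n=\infty$, we obtain $\limsup d_n^2\le\varepsilon$. Hence $x_n\to p$, and (9) gives the same limit for $u_n$, $y_n$ and $q_n$. ∎

## 4 Applications

We record three consequences of Theorem 3.1. The first is the simplest repair of the statement in [6].

**Corollary 4.1** *Let $A$ be strongly monotone in a problem as in Definition 1.3. Assume (B1)–(B3), $\alpha_n\ge0$, $r_{k,n}>0$ and $\alpha_n/\lambda_n\to0$. Then the four sequences in (3) converge strongly to $P_\Omega u$.*

**Proof.** Condition (B3) implies $\sup\lambda_n<1/L$, and $\alpha_n/\lambda_n\to0$ implies (B5). ∎

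**Corollary 4.2** *Let $T:C\to C$ be nonexpansive, let $A$ be strongly monotone and $L$-Lipschitz, and let $p\in\operatorname{Fix}(T)\cap VI(C,A)$. Assume (B1)–(B3) and (B5), with $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$. Then, for $u,x_1\in C$, the iteration*
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nTP_C(x_n-\lambda_nAy_n)-\alpha_n(x_n-u)$$
*converges strongly to $p$.*

**Proof.** Take $F_k=0$ and $\gamma=\tilde k=0$ in Theorem 3.1. By convexity, $x_n\in C$ for all $n$, so $u_n=P_Cx_n=x_n$. ∎

**Corollary 4.3** *Let $\alpha_n=(n+1)^{-a}$ and $\lambda_n=L^{-1}(n+1)^{-s}$, where $0<a\le1$ and $s>0$. Assume (B2) and $r_{k,n}>0$. Then (3) converges strongly to $P_\Omega u$ for every problem with strongly monotone $L$-Lipschitz $A$ if and only if $s<a$.*

**Proof.** If $s<a$, then $\alpha_n/\lambda_n\to0$, so (B5) holds. If $s\ge a$, then $L\lambda_n\le\alpha_n$ and $\sum\alpha_n=\infty$, so (B5) fails for $\varepsilon<L$. Apply Theorem 3.1. ∎

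## References

[1] BAUSCHKE HH, COMBETTES PL. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer; New York; 2011.

[2] BLUM E, OETTLI W. *From optimization and variational inequalities to equilibrium problems.* Math. Student. 1994;63:123–145.

[3] BROWDER FE, PETRYSHYN WV. *Construction of fixed points of nonlinear mappings in Hilbert space.* J. Math. Anal. Appl. 1967;20:197–228.

[4] COLAO V, FOGLIA KR. *On the convergence of HalpernSGD.* Preprint; 2026; arXiv:2601.18906.

[5] COMBETTES PL, HIRSTOAGA SA. *Equilibrium programming in Hilbert spaces.* J. Nonlinear Convex Anal. 2005;6:117–136.

[6] ENYI CD, IYIOLA OS. *A new iterative scheme for common solution of equilibrium problems, variational inequalities and fixed point of k-strictly pseudo-contractive mappings in Hilbert spaces.*

[7] HALPERN B. *Fixed points of nonexpanding maps.* Bull. Amer. Math. Soc. 1967;73:957–961.

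[8] KHANH PD. *A new extragradient method for strongly pseudomonotone variational inequalities.* Numer. Funct. Anal. Optim. 2016;37:1131–1143.

[9] KORPELEVICH GM. *The extragradient method for finding saddle points and other problems.* Ekonom. i Mat. Metody. 1976;12:747–756.

[10] MAINGÉ PE. *A hybrid extragradient-viscosity method for monotone operators and fixed point problems.* SIAM J. Control Optim. 2008;47:1499–1515.

[11] SAEJUNG S, YOTKAEW P. *Approximation of zeros of inverse strongly monotone operators in Banach spaces.* Nonlinear Anal. 2012;75:742–750.

[12] XU HK. *Iterative algorithms for nonlinear operators.* J. London Math. Soc. 2002;66:240–256.

[13] YAO Y, LIOU YC, YAO JC. *An extragradient method for fixed point problems and variational inequality problems.* J. Inequal. Appl. 2007; Article ID 38752.

[14] ZHOU H. *Convergence theorems of fixed points for κ-strict pseudo-contractions in Hilbert spaces.* Nonlinear Anal. 2008;69:456–462.

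[15] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations.* Preprint; 2026; arXiv:2612.09454.
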